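\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TT}{\widetilde{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{A Short Proof of the $O(K)$-Approximation for\\
Scheduling Coflows in $K$-Core Optical\\
Circuit Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider offline coflow scheduling with release times on $K$
heterogeneous optical circuit switching (OCS) cores, in the
\textit{not-all-stop} model where every subflow pays its own
reconfiguration delay. Wang, Shen, Tian and Tao gave a
$(32K+2)$-approximation for the total weighted coflow completion time
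(CCT). Their proof analyzes a linear program (LP), a greedy allocation
of flows to cores, and a partition of the coflows into geometric groups.

We give a short proof of this guarantee through an algorithm that needs
neither the allocation nor the groups. Each coflow is held until a fixed
multiple of its LP completion time and is then served greedily on the
fastest core. One inequality shows that it finishes by twice its
admission time, which gives ratio $16K$. The two elementary lemmas
behind this inequality also show that the original algorithm, unchanged,
has ratio $32K$ with arbitrary release times. On $H$ electrical packet
switching (EPS) cores, the corresponding variants of both algorithms have
ratio $16H$.
\end{abstract}

\section{Introduction}
A stage of a data-parallel job usually has to wait for a whole batch of
transfers. Such a batch is called a \textit{coflow} \cite{coflow}, and
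the moment at which its last transfer ends is its coflow completion time
(CCT). When a data center runs several optical circuit switching (OCS)
cores side by side, a scheduler must choose both where and when each
transfer takes place. The cores differ in speed, a circuit monopolizes
two ports, and setting up a circuit takes time.

Wang, Shen, Tian and Tao \cite{source} studied the total weighted CCT in
this setting under \textit{not-all-stop} reconfiguration. Their main
theorem \cite[Theorem~1]{source} states that their algorithm, which we
call \textsc{Grouped}, is a $(32K+2)$-approximation for $K$ heterogeneous
cores and arbitrary release times. The proof derives two prefix bounds
from a linear program (LP), one for data and one for reconfigurations.
It carries both through a greedy flow allocation and bounds the length
of each geometric group of coflows. It then sums these lengths and adds
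the time spent waiting for releases.

Most of these steps can be avoided. The purpose of the groups is to keep
an urgent flow from being blocked by long, uninterruptible flows that
are much less urgent. A proportional delay has the same effect. If every
coflow is held until $8K$ times its LP completion time, then the work
admitted at any port by time $t$ is at most $t/4$, even when all of it
goes to the fastest core. A flow has only two ports. Hence a coflow
admitted at time $\sigma$ finishes at a time $T$ with
\[
T\le\sigma+T/4+T/4,
\]
that is, $T\le2\sigma$. For the offline model of \cite{source}, with
arbitrary rates, weights and release times, we prove the following.

\begin{itemize}
\item The rule just described, called \textsc{Delayed}, is a
polynomial-time $16K$-approximation (Theorem~\ref{thm:delayed}). Its
analysis uses one prefix bound and has no allocation lemma, no groups,
no geometric sum and no separate case for release times. As in
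\cite{source}, the optimum may split flows among cores.

\item \textsc{Grouped} itself is a $32K$-approximation
(Theorem~\ref{thm:grouped}). This contains the main theorem of
\cite{source} exactly as stated there, as well as its corollary for zero
release times. The proof reuses our two lemmas. It adds a condensed form
of the allocation argument of \cite{source} and a short induction that
absorbs the release times.

\item On $H$ heterogeneous electrical packet switching (EPS) cores, the
variants of both algorithms without reconfiguration have ratio $16H$
(Corollary~\ref{cor:eps}), compared with $16H+2$ in \cite{source}.
\end{itemize}

The only outside result we use is that linear programs can be solved in
polynomial time. Section~\ref{sec:related} discusses earlier work and the
origin of each ingredient. Section~\ref{sec:model} fixes the model,
Section~\ref{sec:main} contains the algorithms and proofs, and
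Section~\ref{sec:concl} closes with an open question.

\section{Related Work}\label{sec:related}
We arrange the literature by architecture. Table~\ref{tab:related} lists
the closest results for multi-core OCS networks together with the tools
they require.

\begin{table*}[t]
\centering
\caption{Guarantees for Total Weighted CCT on $K$ Not-All-Stop OCS Cores
with Release Times}
\label{tab:related}
\begin{tabular}{lllll}
\toprule
Work & Ratio & Optimum may split flows & Choice of cores & Timing\\
\midrule
Wang \textit{et al.} \cite{source} & $32K+2$ & Yes & Greedy allocation &
Geometric groups\\
Chen \cite{chen25} & $16\min\{\tau,2K\}+4$ & No & LP rounding &
Geometric groups\\
Chen \cite{chen26} & $16\min\{\tau,4\}$ & No & Iterative relaxation &
Geometric groups\\
\midrule
Theorem~\ref{thm:delayed} (\textsc{Delayed}) & $16K$ & Yes &
Fastest core & Proportional delay\\
Theorem~\ref{thm:grouped} (algorithm of \cite{source}) & $32K$ & Yes &
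Greedy allocation & Geometric groups\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Coflow Scheduling in Single-Core EPS Networks}
Shafiee and Ghaderi \cite{shafiee} obtained a $5$-approximation from an
LP with pairwise ordering variables, a type of relaxation that goes back
to Potts \cite{potts}. The prefix bound for such programs is classical.
It rests on Queyranne's inequalities \cite{queyranne} and was used for
approximation by Hall \textit{et al.} \cite{hall}. Our
Lemma~\ref{lem:prefix}, like Lemmas~1 and~2 of \cite{source}, is an
instance of it.

\subsection{Coflow Scheduling in Single-Core OCS Networks}
The analysis of Sunflow \cite{sunflow} bounds the finishing time of a
flow by the workloads of its two ports. This is the standard argument for
greedy open shop schedules. It also appears in \cite{source}, and it is
our Lemma~\ref{lem:ports}.

Scheduling one core amounts to scheduling the edges of a graph without
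preemption. For that problem with group completion times, Lindermayr, Liu
and Megow \cite{llm} obtain ratio $10.874$ from an interval-indexed LP and
a grouping framework. This is below our constant $16$ at $K=1$; our aim is
a short argument rather than the best constant.

Waiting on purpose is also a known remedy for the lack of preemption.
Hoogeveen and Vestjens \cite{hv} use it on a single machine. Gandhi
\textit{et al.} \cite{gandhi} use it for data migration and open shops,
where they order the edges by an LP and make each edge wait before it may
start. Our admission rule is a particularly plain version of this idea.

\subsection{Coflow Scheduling in Multi-Core EPS Networks}
For a single coflow, the guarantee of Weaver \cite{weaver} is the total
rate of all cores divided by the rate of the fastest one. The fastest
core is likewise the yardstick for the greedy allocation in
\cite{wang,source}. We take this comparison from those papers and build
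it into the LP.

\subsection{Coflow Scheduling in Multi-Core OCS Networks}
The ratio in \cite{wang}, proved for zero release times, grows with the
number of coflows and the spread of their weights. The subsequent paper
\cite{source} removed both dependencies. Chen \cite{chen25,chen26}
studied the variant in which flows cannot be split and reached the ratio
$16\min\{\tau,4\}$, where $\tau$ is the largest number of flows at a
port. That bound already has no additive term for release times, because
each group is held until the end of its LP interval. Chen's ratios are
measured against the best non-splitting schedule, which can cost $K$ times
the optimum considered here (Remark~\ref{rem:lower}).

\section{System Model and Problem Formulation}\label{sec:model}
We use the model and most of the notation of \cite{source}.

\subsection{Network Architecture}
There are $N$ ingress ports, $N$ egress ports and $K$ cores. Every core
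has its own copy of each of these $2N$ ports, and core $k$ transmits at
rate $r^k>0$. We write $r_{\max}=\max_k r^k$ and $R=\sum_k r^k$, so that
$R\le Kr_{\max}$. Setting up a circuit takes time $\delta\ge0$ and does
not disturb circuits on other ports.

\subsection{Traffic Abstraction}
The coflows $C_1,\dots,C_M$ are known in advance. Coflow $C_m$ has a
weight $w_m>0$, a release time $a_m\ge0$ and a nonempty set of flows, at
most one for each pair of an ingress and an egress port. Every flow has a
positive size. For a port $p$, let $\rho_{m,p}$ and $\tau_{m,p}$ be the
total size and the number of the flows of $C_m$ that use $p$.

\subsection{Problem Definition}
A schedule divides each flow into subflows on one or more cores and gives
each subflow a start time, no earlier than the release of its coflow. A
subflow of size $d>0$ on core $k$ occupies its two ports on that core for
a half-open interval of length $\delta+d/r^k$. On each core, a port
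serves at most one subflow at a time. The CCT $T_m$ is the time at which
the last subflow of $C_m$ ends. We seek to minimize $\sum_m w_mT_m$ and
denote the optimal value by $\OPT$.

The \textit{workload} of a set of coflows at a port of a core is the total
time for which their subflows occupy it. If $C_m$ is placed entirely on a
fastest core, its workload at port $p$ is
\[
\lambda_{m,p}\triangleq\rho_{m,p}/r_{\max}+\delta\tau_{m,p}.
\]

\section{Multi-Core Coflow Scheduling}\label{sec:main}

\subsection{Algorithm Framework}\label{sec:framework}
Both algorithms solve an LP and later run a greedy circuit scheduler. We
describe these two components first.

\subsubsection{LP Relaxation}
For $\gamma>0$, the program $\LP(\gamma)$ minimizes $\sum_m w_m\TT_m$
over variables $\TT_m$ and $x_{n,m}\ge0$ subject to
\begin{subequations}
\begin{align}
&\textstyle\sum_n\lambda_{n,p}\,x_{n,m}\le\gamma\TT_m
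&&\forall m,p,\label{eq:cap}\\
&x_{n,m}+x_{m,n}=1&&\forall m\ne n,\label{eq:order}\\
&x_{m,m}=1,\quad\TT_m\ge a_m&&\forall m.\label{eq:release}
\end{align}
\end{subequations}

The program $\LP(K)$ is a relaxation of the scheduling problem. Given any
schedule, list the coflows by completion time, breaking ties arbitrarily.
Put $\TT_m=T_m$, and let $x_{n,m}$ be $1$ if $n=m$ or $C_n$ is listed
before $C_m$, and $0$ otherwise. Then \eqref{eq:order} and
\eqref{eq:release} hold. However a flow of size $d$ at port $p$ is split,
it occupies the copies of $p$ for a total time of at least
$\delta+d/r_{\max}$. All coflows $C_n$ with $x_{n,m}=1$ are finished by
$T_m$, and until then the $K$ copies of $p$ offer a total time of $KT_m$.
This gives \eqref{eq:cap}. An optimal LP solution therefore satisfies
\begin{equation}\label{eq:lb}
\textstyle\sum_m w_m\TT_m\le\OPT.
\end{equation}

\subsubsection{Greedy Circuit Scheduling}
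Suppose that every flow has been placed whole on some core, and that each
coflow $C_m$ is \textit{admitted} at a time $\sigma_m\ge a_m$. Whenever a
coflow is admitted or a flow on a core ends, that core scans its admitted,
unstarted flows in any order. It starts each flow whose two ports are idle
when the scan reaches it. We call the result a \textit{greedy schedule}.
It is feasible, and an admitted flow waits only while one of its ports is
occupied on its core. In particular, every $T_m$ is finite.

\subsection{Approximation Algorithms}
\textbf{The algorithm \textsc{Delayed}.}
Algorithm~\ref{alg:delayed} reads the admission times directly from the
LP. By \eqref{eq:release}, they respect the release times. The LP has
polynomial size, and the scheduler makes $O(MN^2)$ scans of at most $MN^2$
flows, so the running time is polynomial.

\begin{algorithm}[h]
\caption{\textsc{Delayed}}\label{alg:delayed}
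\begin{algorithmic}[1]
\State Compute an optimal solution $(\TT,x)$ of $\LP(K)$
\State Place all flows on one core of rate $r_{\max}$
\State Output a greedy schedule with $\sigma_m=8K\TT_m$
\end{algorithmic}
\end{algorithm}

\textbf{The algorithm \textsc{Grouped}.}
In our terms, Algorithms~1 and~2 of \cite{source} do the following. This
description is not needed for Theorem~\ref{thm:delayed}.
\begin{enumerate}
\item Solve the LP above with \eqref{eq:cap} replaced, for all $m$ and
$p$, by the two constraints
\begin{subequations}
\begin{align}
\textstyle\sum_n\rho_{n,p}\,x_{n,m}&\le R\TT_m,\label{eq:data}\\
\textstyle\sum_n\delta\tau_{n,p}\,x_{n,m}&\le K\TT_m.\label{eq:setup}
\end{align}
\end{subequations}
\item Go through the coflows by nondecreasing $\TT_m$. Place each of
their flows in turn on a core whose largest port workload, with that flow
included, is smallest.
\item Round each $\TT_m$ up to the nearest number $b_m$ of the form
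$2^\ell\min_n\TT_n$ with $\ell\in\{0,1,2,\dots\}$. The minimum is positive
by \eqref{eq:data}, and $\TT_m\le b_m\le2\TT_m$. Coflows with the same
value $b_m$ form a group. Output a greedy schedule that admits a group as
soon as all its members are released and all groups of smaller value are
finished.
\end{enumerate}
The particular orders in which \cite{source} places and scans individual
flows play no role below.

\subsection{Analysis of Performance Guarantees}
The first lemma limits the work of the coflows with small LP completion
times. The second turns a limit on admitted work into a limit on the CCT.

\subsubsection{Prefix Bound for the LP}
\begin{lemma}[Prefix Bound]\label{lem:prefix}
Let $(\TT,x)$ be feasible for $\LP(\gamma)$. For every port $p$ and every
$t\ge0$,
\[
\sum_{n:\,\TT_n\le t}\lambda_{n,p}\le2\gamma t.
\]
\end{lemma}
\begin{IEEEproof}
Call the sum $\Lambda$, and let $m$ and $n$ range over the coflows that it
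counts. Since $x_{n,m}+x_{m,n}\ge1$ for all $m$ and $n$, symmetry and
\eqref{eq:cap} give
\[
\Lambda^2\le2\sum_m\lambda_{m,p}\sum_n\lambda_{n,p}\,x_{n,m}
\le2\Lambda\gamma t.
\]
Hence $\Lambda\le2\gamma t$.
\end{IEEEproof}

\subsubsection{Two-Port Bound for Circuit Scheduling}
\begin{lemma}[Two-Port Bound]\label{lem:ports}
Fix a coflow $C_m$ in a greedy schedule. If the coflows admitted strictly
before $T_m$ have workload at most $W$ at every port of every core, then
$T_m\le\sigma_m+2W$.
\end{lemma}
\begin{IEEEproof}
Take a flow of $C_m$ that ends at $T_m$, and consider its two ports on its
core. At each moment of $[\sigma_m,T_m)$ the flow is waiting or running,
so one of these ports is occupied. The occupant was admitted strictly
before $T_m$. Each of the two ports thus accounts for at most $W$ time
units of the interval.
\end{IEEEproof}

\subsubsection{Derivation of Approximation Ratios (OCS Cores)}
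\begin{thm}\label{thm:delayed}
For $K$ heterogeneous OCS cores and arbitrary release times,
\textsc{Delayed} has total weighted CCT at most $16K\cdot\OPT$.
\end{thm}
\begin{IEEEproof}
Fix $m$. Every coflow $C_n$ admitted before $T_m$ has
$\TT_n\le T_m/(8K)$. By Lemma~\ref{lem:prefix}, these coflows have
workload at most $T_m/4$ at every port. Lemma~\ref{lem:ports} gives
\[
T_m\le8K\TT_m+T_m/2.
\]
Thus $T_m\le16K\TT_m$, and the theorem follows from \eqref{eq:lb}.
\end{IEEEproof}

This already establishes the approximability asserted in \cite{source}.
The theorem there names a particular algorithm, so we now apply the same
two lemmas to that algorithm.

\begin{thm}\label{thm:grouped}
For $K$ heterogeneous OCS cores and arbitrary release times,
\textsc{Grouped} has total weighted CCT at most $16\gamma\cdot\OPT$, where
$\gamma=R/r_{\max}+K\le2K$. In particular, it is a $32K$-approximation.
\end{thm}
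\begin{IEEEproof}
\textit{Relaxation.} By time $T_m$, the copies of a port have together
carried at most $RT_m$ data and spent at most $KT_m$ time on
reconfiguration. So the point built from a schedule in
Section~\ref{sec:framework} satisfies \eqref{eq:data} and
\eqref{eq:setup}, and \eqref{eq:lb} holds for this LP too. Dividing
\eqref{eq:data} by $r_{\max}$ and adding \eqref{eq:setup} shows that the
computed solution is feasible for $\LP(\gamma)$.

\textit{Allocation.} Fix $t\ge0$. The coflows with $\TT_n\le t$ are placed
first. While they are being placed, Lemma~\ref{lem:prefix} shows that a
fastest core could always take the next flow and keep all its port
workloads at most $2\gamma t$. The chosen core does at least as well. These
coflows therefore have workload at most $2\gamma t$ at every port of every
core. A coflow $C_n$ admitted strictly before $T_m$ has
$\TT_n\le b_n\le b_m$, so Lemma~\ref{lem:ports} gives
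\begin{equation}\label{eq:group}
T_m\le\sigma_m+4\gamma b_m.
\end{equation}

\textit{Admission.} We show $T_m\le8\gamma b_m$ by induction over the
groups. Any group preceding that of $C_m$ has value at most $b_m/2$, so it
is finished by time $4\gamma b_m$. The members of the group of $C_m$ are
released by time $b_m\le4\gamma b_m$, by \eqref{eq:release}. Hence
$\sigma_m\le4\gamma b_m$, and \eqref{eq:group} closes the induction. We
conclude that $T_m\le16\gamma\TT_m$ and apply \eqref{eq:lb}.
\end{IEEEproof}

\begin{remark}
\textsc{Delayed} need not leave the other cores idle. The allocation
argument above works for any feasible solution of $\LP(\gamma)$, including
$\gamma=K$. So Theorem~\ref{thm:delayed} remains true when Line~2 of
Algorithm~\ref{alg:delayed} is replaced by Step~2 of \textsc{Grouped}.
\end{remark}

\begin{remark}\label{rem:lower}
No algorithm that keeps flows whole has a ratio below $K$ on all
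instances. With $\delta=0$ and $K$ cores of rate $1$, a single flow of
size $1$ released at time $0$ takes time $1$ if kept whole and time $1/K$
if split evenly.
\end{remark}

\subsubsection{Derivation of Approximation Ratios (EPS Cores)}
An EPS network with $H$ cores has no reconfiguration delay. Its schedules
may split flows, preempt them and let them share ports, provided that the
total rate at each port of core $h$ never exceeds $r^h$. Every OCS
schedule with $\delta=0$ is such a schedule. The EPS variants of the two
algorithms are obtained by setting $K=H$ and $\delta=0$. This makes
\eqref{eq:setup} redundant, so for \textsc{Grouped} we recover the variant
in \cite{source}.

\begin{cor}\label{cor:eps}
For $H$ heterogeneous EPS cores and arbitrary release times, the EPS
variants of \textsc{Delayed} and \textsc{Grouped} are both
$16H$-approximations for the total weighted CCT.
\end{cor}
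\begin{IEEEproof}
Let $\gamma=R/r_{\max}$, so that $1\le\gamma\le H$. With $\delta=0$,
constraint \eqref{eq:data} is exactly constraint \eqref{eq:cap} of
$\LP(\gamma)$. The point built from any EPS schedule satisfies it, since a
port carries at most $R$ data per unit time. Thus \eqref{eq:lb} holds
against the EPS optimum for both $\LP(\gamma)$ and $\LP(H)$. The proof of
Theorem~\ref{thm:delayed} gives $T_m\le16H\TT_m$ for \textsc{Delayed}. The
allocation and admission steps of Theorem~\ref{thm:grouped} use only
feasibility for $\LP(\gamma)$ and $\gamma\ge1$, so they give
$T_m\le16\gamma\TT_m\le16H\TT_m$ for \textsc{Grouped}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
In the \textit{not-all-stop} model of \cite{source}, an
$O(K)$-approximation for the total weighted CCT requires neither load
balancing across cores nor geometric grouping. Delaying each coflow in
proportion to its LP completion time reduces the analysis to the
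inequality $T_m\le\sigma_m+T_m/2$ and gives ratio $16K$. The same two
lemmas give ratio $32K$ for the original algorithm, again with arbitrary
release times.

These are worst-case statements. \textsc{Delayed} idles on purpose, and we
make no claim about its performance on real traces. By
Remark~\ref{rem:lower}, a ratio independent of $K$ against the present
optimum would require splitting flows. We leave open whether an equally
short argument can achieve one.

\end{document}
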